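# Hemivariational inequality problems on Hadamard spaces: a necessary and sufficient condition on the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a Hadamard space. We study inequalities on $C$ that contain the Clarke derivative, taken along the geodesics of $C$, of an arbitrary locally Lipschitz function. The other terms are a jointly monotone hemicontinuous trifunction and an upper semicontinuous bifunction, both subject to a weak form of convexity in the test point. We prove that all such problems are solvable if and only if $C$ has no closed subset homeomorphic to a half-line. Such a set need not be bounded, locally compact or finite-dimensional. When the condition fails, some bounded locally Lipschitz function on $C$ has no critical point. Existence is then recovered under additional compactness and coercivity, or weak semicontinuity, assumptions.

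**Key Words:** Hemivariational inequality, Hadamard space, Clarke derivative, Barycenter, Rayless set

**2020 Mathematics Subject Classification:** Primary 49J40, 53C23; Secondary 49J52, 54H25.

## 1 Introduction

Panagiotopoulos [1] introduced hemivariational inequalities to describe equilibria of systems with nonconvex, nonsmooth energies, using the directional derivative of Clarke [2]. When some of the forces have no potential, solutions cannot be found by minimization. In Banach spaces they are given by theorems of Hartman–Stampacchia type [3–5]. Mahalik, Nahak and Agarwal [6] proved such theorems for the *generalized hemivariational-like inequality problem* (GHLIP), whose principal part is a trifunction, jointly monotone in the sense of Noor and Oettli [7]. They proposed the existence theory on Hadamard manifolds and Hadamard spaces as an open direction.

On Hadamard manifolds, variational inequalities were studied by Németh [8] and hemivariational inequalities by Tang, Zhou and Huang [9]. On Hadamard spaces, Ranjbar [10] considered variational inequalities for vector fields, and Kumam and Chaipunya [11] proved a KKM principle and applied it to equilibrium problems. Here we treat nonconvex superpotentials on arbitrary Hadamard spaces, and determine exactly which constraint sets guarantee a solution.

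Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space, and let $C\subset X$ be nonempty, closed and convex. Write $[u,v]$ for the segment from $u$ to $v$, and $[u,v]_t$ for its point at distance $t\,d(u,v)$ from $u$. For a locally Lipschitz function $J:C\to\mathbb R$ and $u,v\in C$, put
$$J^\circ(u;v)=\limsup_{C\ni w\to u,\ t\downarrow0}\frac{J([w,v]_t)-J(w)}{t}.\tag{1.1}$$
Let $A$ assign a nonempty set $A(u)$ to each $u\in C$. Let $T(u^*,u,v)\in\mathbb R$ be defined for $u,v\in C$ and $u^*\in A(u)$, and let $\mu:C\times C\to\mathbb R$. We consider the problem
$$\text{GHLIP}\quad\begin{cases}\text{find }u\in C\text{ and }u^*\in A(u)\text{ such that}\\ T(u^*,u,v)+J^\circ(u;v)+\mu(u,v)\ge0,\quad\forall v\in C.\end{cases}\tag{1.2}$$
It has the following special cases.

(i) If $X$ is a Hilbert space, the Clarke term of [6] is convex in $v$ and can be included in $\mu$. So (1.2) contains the problem of [6] with a real-valued bifunction.

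(ii) Let $X$ be a Hadamard manifold, let $J$ be locally Lipschitz on $X$, and let $V$ be a vector field. The number (1.1) is at most the usual Clarke derivative in the direction $\exp_u^{-1}v$, with equality at interior points of $C$. With $T=0$ and $\mu(u,v)=\langle V(u),\exp_u^{-1}v\rangle$, a solution of (1.2) solves an inequality of the kind studied in [9].

(iii) If $J=0$ and $T=0$, then (1.2) is an equilibrium problem as in [11]. For $\mu(u,v)=d(v,f(u))-d(u,f(u))$, its solutions are the fixed points of $f:C\to C$.

(iv) If $T=0$ and $\mu=0$, then (1.2) asks for a *critical point* of $J$, meaning a point $u$ with $J^\circ(u;v)\ge0$ for all $v\in C$.

Our main result is Theorem 5.2. It states that GHLIP is solvable for all data satisfying hypotheses (H1)–(H4) of Section 2 if and only if $C$ has no closed subset homeomorphic to $[0,\infty)$. The same condition is already necessary in case (iv).

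The usual KKM proof meets two obstacles. First, $J^\circ(u;\cdot)$ need not even be quasiconvex (Example 2.1). We show that it nevertheless satisfies Jensen's inequality whenever $u$ is the barycenter. Second, no compactness is available for $C$ or for the data. We replace it by an argument with connected components and König's lemma.

Closed half-lines entered fixed point theory through Klee [12], who used them to show that a noncompact convex subset of a normed space lacks the fixed point property. Okhezin [13] studied rayless polyhedra, and López-Acedo and Piątek [14] extended Klee's theorem to certain geodesic spaces. Fixed points of continuous maps are known to exist on compact Hadamard spaces [15] and on complete $\mathbb R$-trees without geodesic rays [16]. Both results are instances of case (iii). Our necessity theorem is a counterpart, for Hadamard spaces, of the fact that an open manifold carries a function without critical points [17].

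Section 2 collects the tools. Section 3 proves existence on rayless sets. Section 4 treats other constraint sets under additional assumptions and gives an application. Section 5 proves the characterization, and Section 6 concludes.

## 2 Preliminaries and Mathematical Backgrounds

We abbreviate upper and lower semicontinuous by u.s.c. and l.s.c., and write $(u,v]=[u,v]\setminus\{u\}$. In a Hadamard space [18],
$$d([u,v]_t,[u',v']_t)\le(1-t)\,d(u,u')+t\,d(v,v'),\tag{2.1}$$
$$d^2([u,v]_t,z)\le(1-t)\,d^2(u,z)+t\,d^2(v,z)-t(1-t)\,d^2(u,v).\tag{2.2}$$
The distance to a closed convex set is a convex function, and the nearest point projection onto such a set is nonexpansive. We also use that a locally Lipschitz function is Lipschitz on some neighborhood of any compact set.

**Lemma 2.1.** ([19]) *Let $v_1,\dots,v_m\in C$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$. The function $\sum\lambda_id^2(\cdot,v_i)$ has a unique minimizer $u$ on $X$, called the barycenter. It lies in $C$ and depends continuously on the points and the weights. Moreover, $\varphi(u)\le\sum\lambda_i\varphi(v_i)$ for every l.s.c. convex function $\varphi:C\to\mathbb R$.*

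**Lemma 2.2.** *Let $J,J_1,J_2$ be locally Lipschitz on $C$. Then*

(i) *$J^\circ$ is u.s.c. on $C\times C$, and $|J^\circ(u;v)|\le L\,d(u,v)$ if $J$ is $L$-Lipschitz near $u$;*

(ii) *$J^\circ(u;[u,v]_s)=sJ^\circ(u;v)$ for $s\in[0,1]$;*

(iii) *$(J_1+J_2)^\circ\le J_1^\circ+J_2^\circ$ and $(\min\{J_1,J_2\})^\circ\le\max\{J_1^\circ,J_2^\circ\}$;*

(iv) *$J^\circ(u;v)\le J(v)-J(u)$ if $J$ is convex;*

(v) *if $J^\circ(x;a)<0$ for all $x\in(a,b]$, then $J$ increases strictly along $[a,b]$.*

*Proof.* The bound in (i) and upper semicontinuity in $u$ follow from (1.1). By (2.1), $J^\circ(u;\cdot)$ is $L$-Lipschitz, which gives joint upper semicontinuity. For (ii), note that $[w,v]_{st}=[w,[w,v]_s]_t$. By (2.1), this point is within $t\,d(w,u)$ of $[w,[u,v]_s]_t$. Statements (iii) and (iv) follow from the corresponding inequalities for difference quotients. In (v), the restriction of $J$ to the segment is Lipschitz and has a positive derivative almost everywhere. $\square$

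**Example 2.1.** Let $C$ consist of three half-planes $H_1,H_2,H_3$ glued along the $z$-axis. Let $r$ be the distance to $H_1\cup H_2$, and put
$$J=-z+2r+2\min\{r,z^+\}.$$
Let $o$ be the origin. For $i=1,2$, let $v_i\in H_i$ have height $1$ and distance $1$ from the axis. The midpoint $v$ of $v_1$ and $v_2$ lies on the axis.

Near $o$, motion toward $v_i$ has $\dot z\to1$, and it has $\dot r\to-1$ where $r>0$. Hence $J^\circ(o;v_1)=J^\circ(o;v_2)=-1$. Motion toward $v$ has $(\dot r,\dot z)\to(0,1)$, and the region $0<z<r$ gives $J^\circ(o;v)=1$. Thus $J^\circ(o;\cdot)$ is not quasiconvex.

The next notion is a metric form of the diagonal convexity of Zhou and Chen [20].

**Definition 2.1.** A function $\varphi:C\to\mathbb R$ is *balanced at $u$* if $\sum\lambda_i\varphi(v_i)\ge0$ whenever $u$ is the barycenter of points $v_i\in C$ with weights $\lambda_i$.

By Lemma 2.1, an l.s.c. convex function vanishing at $u$ is balanced at $u$. Vector fields give further examples. Put $\langle\log_uz,\log_uv\rangle=d(u,z)\,d(u,v)\cos\angle_u(z,v)$. The first variation formula [18, II.3.6] gives
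$$-\langle\log_uz,\log_uv\rangle=\lim_{t\downarrow0}\frac{d^2([u,z]_t,v)-d^2(u,v)}{2t}.\tag{2.3}$$
As a function of $v$, this is balanced at $u$, by the minimality of barycenters. By convexity the limit is an infimum, so (2.3) is also u.s.c. in $(u,z,v)$.

We call the data *admissible* if $J$ is locally Lipschitz and the following conditions hold for all $u,v\in C$ and $u^*\in A(u)$, where $v_t=[u,v]_t$.

**(H1)** $T(u^*,u,v)+T(v^*,v,u)\le0$ for all $v^*\in A(v)$.

**(H2)** $T(u^*,u,\cdot)$ is l.s.c. and balanced at $u$.

**(H3)** $\displaystyle\limsup_{t\downarrow0}\ \frac1t\sup_{w^*\in A(v_t)}T(w^*,v_t,u)\ge-T(u^*,u,v)$.

**(H4)** $\mu(\cdot,v)$ is u.s.c., $\mu(u,\cdot)$ is balanced at $u$, and $\mu(u,v_t)\le t\mu(u,v)$ for $t\in(0,1)$.

**Remark 2.1.** Semicontinuity refers to the metric topology. Condition (H1) is joint monotonicity, and (H3) is a hemicontinuity condition. Indeed, $v_t$ is a barycenter of $u$ and $v$, so (H2) gives $(1-t)T(w^*,v_t,u)\ge-tT(w^*,v_t,v)$. Hence (H3) holds if there are $v_t^*\in A(v_t)$ with $\liminf_{t\downarrow0}T(v_t^*,v_t,v)\le T(u^*,u,v)$.

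Condition (H3) also holds under the assumptions of [6]. There $H$-hemicontinuity supplies $v_t^*\to u^*$, antisymmetry and convexity give $-T(v_t^*,v_t,u)\le tT(v_t^*,u,v)$, and $T$ is u.s.c. in its first argument.

**Definition 2.2.** A continuous path $\sigma:[0,\infty)\to C$ is *divergent* if $\sigma(t)$ has no cluster point as $t\to\infty$. The set $C$ is *rayless* if it has no divergent path.

Theorem 5.2 shows that this is equivalent to having no closed subset homeomorphic to $[0,\infty)$.

**Example 2.2.** Compact sets are rayless, and so is the product of a rayless set with a compact one.

Glue the cubes $[0,n]^n$, $n\ge1$, at their origins. The resulting Hadamard space is unbounded, infinite-dimensional and not locally compact. It is rayless, because a path either returns to the origin at arbitrarily large times or eventually stays in one cube.

Likewise, the star $S$ made of unit segments with tips $s_1,s_2,\dots$ is rayless. However, the bounded two-dimensional space $S\times S$ is not. The polygon through $(s_1,s_1),(s_2,s_1),(s_2,s_2),(s_3,s_2),\dots$ is divergent.

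## 3 Existence results for GHLIP with rayless constraint set

We begin with the substitute for the convexity of Clarke's derivative. Approximation of barycenters by successive geodesic steps goes back to Sturm [19] and, in cyclic order, to Lim and Pálfia [21]. We use a closed cycle of such steps, along which the increments of $J$ add up to zero.

**Proposition 3.1.** *For every locally Lipschitz $J:C\to\mathbb R$ and every $u\in C$, the function $J^\circ(u;\cdot)$ is balanced at $u$.*

*Proof.* Let $u$ be the barycenter of $v_1,\dots,v_m$ with weights $\lambda_i>0$. Let $B$ be a closed ball of $C$, centered at $u$, that contains all $v_i$. For $t\in(0,1)$, each map $w\mapsto[w,v_i]_{t\lambda_i}$ is a strict contraction of $B$, by (2.1). Their composition has a fixed point. So there are points of $B$, depending on $t$, with
$$w_i=[w_{i-1},v_i]_{t\lambda_i}\quad(1\le i\le m),\qquad w_m=w_0.$$
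Clearly $d(w_i,w_0)=O(t)$. By (2.2),
$$d^2(w_i,u)-d^2(w_{i-1},u)\le t\lambda_i\big[d^2(v_i,u)-d^2(w_0,u)-d^2(w_0,v_i)\big]+O(t^2).$$
Sum over $i$ and divide by $t$. Since $u$ is the barycenter,
$$d^2(w_0,u)\le\sum_i\lambda_i\big[d^2(u,v_i)-d^2(w_0,v_i)\big]+O(t)\le O(t).$$
Thus every $w_i$ tends to $u$ as $t\downarrow0$. Finally,
$$0=\sum_{i=1}^m\lambda_i\,\frac{J([w_{i-1},v_i]_{t\lambda_i})-J(w_{i-1})}{t\lambda_i}.$$
Taking the upper limit gives $\sum\lambda_iJ^\circ(u;v_i)\ge0$. $\square$

From now on put $\Phi(u,v)=J^\circ(u;v)+\mu(u,v)$. For admissible data, Lemma 2.2 and Proposition 3.1 show that $\Phi$ satisfies (H4).

**Proposition 3.2.** *For admissible data and $u\in C$, the following are equivalent:*

(i) *the inequality in (1.2) holds for some $u^*\in A(u)$;*

(ii) *$T(v^*,v,u)\le\Phi(u,v)$ for all $v\in C$ and $v^*\in A(v)$;*

(iii) *the inequality in (1.2) holds for every $u^*\in A(u)$.*

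*Proof.* This is Minty's argument. By (H1), (i) implies (ii). If (ii) holds, then $T(w^*,v_t,u)\le\Phi(u,v_t)\le t\Phi(u,v)$ for all $w^*\in A(v_t)$, and (H3) gives (iii). Since $A(u)\neq\emptyset$, (iii) implies (i). $\square$

The next statement is a theorem of Fan–Browder type without compactness.

**Proposition 3.3.** *Let $C$ be rayless, and let $\{U_v\}_{v\in C}$ be a family of open subsets covering $C$. Then there are finitely many points $v_i\in C$ with a barycenter in $\bigcap_iU_{v_i}$.*

*Proof.* Choose a locally finite open cover $\{V_i\}_{i\in I}$ with $V_i\subset U_{v_i}$, and a partition of unity $\{\psi_i\}$ with $\operatorname{supp}\psi_i\subset V_i$. We proceed in three steps.

**Step 1.** We reduce to a countable cover. Let $C_0$ be a single point of $C$. Given a separable closed convex set $C_k$, only countably many $V_i$ meet it. Let $C_{k+1}$ be the closed convex hull of $C_k$ and the corresponding points $v_i$. It is separable by (2.1).

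The closure $C'$ of $\bigcup_kC_k$ is closed, convex and rayless. If the open set $V_i$ meets $C'$, then it meets some $C_k$, so $v_i\in C'$. There are countably many such $i$. Replacing $C$ by $C'$, and adding empty sets if necessary, we may assume that $I=\{1,2,\dots\}$.

**Step 2.** Put $W_n=\bigcup_{m\ge n}V_m$. These open sets decrease, $W_1=C$, and every point has a neighborhood that misses $W_n$ for large $n$. Since balls are convex, the components of $W_n$ are open and path connected.

Let $K_n$ be the compact set of all barycenters of $v_1,\dots,v_n$, and put
$$K_n'=K_n\cap\bigcup_{m>n}\operatorname{supp}\psi_m.$$
By local finiteness, $K_n'$ is a compact subset of $W_{n+1}$. Define $\mathcal D_1=\{C\}$. Let $\mathcal D_{n+1}$ consist of those components of $W_{n+1}$ that meet $K_n'$ and lie in a member of $\mathcal D_n$. Each family $\mathcal D_n$ is finite.

Suppose that all these families are nonempty. König's lemma then gives $D_1\supset D_2\supset\cdots$ with $D_n\in\mathcal D_n$. Choose $x_n\in D_n$ and join $x_n$ to $x_{n+1}$ within $D_n$. The resulting path eventually stays in each $W_n$, so it is divergent, which is impossible. Hence $\mathcal D_{N+1}=\emptyset$ for some $N$.

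**Step 3.** For $x\in C$, let $\nu(x)\le N$ be the largest $n$ such that $x$ lies in a member of $\mathcal D_n$. The function $\min\{m,\nu\}$ is constant on each component of $W_m$, and $\operatorname{supp}\psi_m\subset W_m$. Therefore
$$\Lambda(x)=\sum_{m\ge1}\psi_m(x)\,e_{\min\{m,\nu(x)\}}$$
is a continuous map from $C$ to the simplex $\Delta\subset\mathbb R^N$ with vertices $e_1,\dots,e_N$.

Let $b(\lambda)$ be the barycenter of $v_1,\dots,v_N$ with weights $\lambda\in\Delta$. By Brouwer's theorem, there is $\lambda$ with $\lambda=\Lambda(u)$, where $u=b(\lambda)$. Put $n=\nu(u)$. Then $\lambda_m=0$ for $m>n$, so $u\in K_n$.

If $\psi_m(u)>0$ for some $m>n$, then $u\in K_n'$. The component of $W_{n+1}$ containing $u$ would then belong to $\mathcal D_{n+1}$, contrary to the definition of $n$. Hence $\psi_m(u)=0$ for $m>n$, and so $\lambda_m=\psi_m(u)$ for $m\le n$. Thus $u\in V_m\subset U_{v_m}$ whenever $\lambda_m>0$. $\square$

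**Theorem 3.1.** *If $C$ is rayless, then GHLIP has a solution for all admissible data.*

*Proof.* For $v\in C$ and $v^*\in A(v)$, define the closed set
$$M(v,v^*)=\{u\in C:\ T(v^*,v,u)\le\Phi(u,v)\}.$$
For any finite family of pairs $(v_i,v_i^*)$ with $v_i^*\in A(v_i)$, we claim that
$$\text{every barycenter of the points }v_i\text{ lies in }\textstyle\bigcup_iM(v_i,v_i^*).\tag{3.1}$$
Suppose that a barycenter $u$ does not, and take $u^*\in A(u)$. By (H1),
$$T(u^*,u,v_i)+\Phi(u,v_i)\le-T(v_i^*,v_i,u)+\Phi(u,v_i)<0\quad\text{for all }i.$$
This is impossible, because $T(u^*,u,\cdot)+\Phi(u,\cdot)$ is balanced at $u$.

Now consider the open sets $U_v=C\setminus\bigcap_{v^*\in A(v)}M(v,v^*)$. By (3.1) and Proposition 3.3, they do not cover $C$. A point outside their union satisfies Proposition 3.2(ii), so it solves GHLIP. $\square$

**Remark 3.1.** Theorem 3.1 applies to every compact convex subset of a Hadamard space, with no condition on $J$ beyond local Lipschitz continuity. On a Hadamard manifold it covers case (ii) of Section 1 for every continuous vector field. No convexity of $v\mapsto\langle V(u),\exp_u^{-1}v\rangle$ is required.

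## 4 Existence results for GHLIP with general constraint set

Here $C$ may contain divergent paths. We first add a convex function that may take the value $+\infty$. Its sublevel sets play the role of the compact operator in the linear theory.

**Theorem 4.1.** *Let the data be admissible, let $\rho:C\to(-\infty,+\infty]$ be l.s.c. and convex, and let $u_0\in\operatorname{dom}\rho$. Suppose that the sets $C_r=\{u\in C:\rho(u)+d(u,u_0)\le r\}$ are rayless. Suppose also that there is $r_0$ such that, for each $u\in\operatorname{dom}\rho\setminus C_{r_0}$,*
$$T(u^*,u,u_0)+\Phi(u,u_0)+\rho(u_0)-\rho(u)<0\quad\text{for some }u^*\in A(u).\tag{4.1}$$
*Then there is $u\in C_{r_0}$ such that*
$$T(u^*,u,v)+J^\circ(u;v)+\mu(u,v)+\rho(v)-\rho(u)\ge0,\quad\forall v\in C,\ \forall u^*\in A(u).$$

*Proof.* Fix $r>\max\{r_0,\rho(u_0)\}$. The bifunction $\Psi(u,v)=\Phi(u,v)+\rho(v)-\rho(u)$ satisfies (H4) on the closed convex set $C_r$. Apply Theorem 3.1 on $C_r$, with zero superpotential and with $\Psi$ in place of $\mu$, and let $u$ be a solution. By Proposition 3.2(iii) and (4.1), $u\in C_{r_0}$.

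Let $v\in\operatorname{dom}\rho$. By convexity, $v_t=[u,v]_t$ lies in $C_r$ for small $t$. Proposition 3.2(ii) gives $T(w^*,v_t,u)\le\Psi(u,v_t)\le t\Psi(u,v)$ for all $w^*\in A(v_t)$. Now apply (H3). $\square$

If $C$ is locally compact and $\rho=0$, the sets $C_r$ are compact, and only (4.1) has to be checked.

For an infinite-dimensional application, let $\Gamma\subset\mathbb R^N$ be a bounded Lipschitz domain and $Y$ a locally compact Hadamard space. Then $L^2(\Gamma,Y)$ is a Hadamard space, in which segments and barycenters are taken pointwise. Let $\mathcal E$ be the Korevaar–Schoen energy. Fix $u_0\in W^{1,2}(\Gamma,Y)$, and let $W$ be the set of maps in $W^{1,2}(\Gamma,Y)$ with the same trace as $u_0$. Put $\rho=\mathcal E$ on $W$ and $\rho=+\infty$ elsewhere. By [22, Sections 1.6, 1.12, 1.13 and 2.2], $\rho$ is convex and l.s.c. on $L^2(\Gamma,Y)$, has compact sublevel sets, and satisfies $d_{L^2}^2(u,u_0)\le K(1+\rho(u))$ for some constant $K$.

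**Corollary 4.1.** *Let $j:Y\to\mathbb R$ be Lipschitz, and let $f:Y\to Y$ be continuous with $\sup_yd(y,f(y))<\infty$. Then there is $u\in W$ such that*
$$\mathcal E(v)-\mathcal E(u)+\int_\Gamma j^\circ(u;v)\,dx\ge\int_\Gamma\langle\log_uf(u),\log_uv\rangle\,dx,\quad\forall v\in W.$$

*Proof.* Put $m(y,z)=j^\circ(y;z)-\langle\log_yf(y),\log_yz\rangle$. By Lemma 2.2, Proposition 3.1 and (2.3), $m$ is u.s.c. on $Y\times Y$ and satisfies (H4). Also $|m(y,z)|\le K'd(y,z)$ for some $K'$. Hence $\mu(u,v)=\int_\Gamma m(u,v)\,dx$ satisfies (H4) on $L^2(\Gamma,Y)$, its upper semicontinuity following from Fatou's lemma. Since $\mu(u,u_0)$ grows at most linearly in $d_{L^2}(u,u_0)$, condition (4.1) holds with $T=0$ and $J=0$. Apply Theorem 4.1. $\square$

Next let $C$ be bounded. For an ultrafilter $\mathcal U$ on $C$, the function $z\mapsto\lim_{\mathcal U}d^2(\cdot,z)$ has a unique minimizer on $C$, by (2.2). We call it the *center* of $\mathcal U$. A function $\varphi$ is *weakly u.s.c.* if $\lim_{\mathcal U}\varphi\le\varphi(u)$ whenever $u$ is the center of $\mathcal U$. In a Hilbert space the center is the weak limit, so this is the usual notion.

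**Theorem 4.2.** *Let $C$ be bounded and the data admissible. If every $T(u^*,u,\cdot)$ is convex and every $\Phi(\cdot,v)$ is weakly u.s.c., then GHLIP has a solution.*

*Proof.* The proof of (3.1) did not use raylessness. For finitely many pairs $(v_i,v_i^*)$, the preimages of the sets $M(v_i,v_i^*)$ under the barycenter map therefore satisfy the hypothesis of the classical KKM lemma. So the sets $M(v,v^*)$ have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing all of them, and let $u$ be its center.

Since projections are nonexpansive, $u$ lies in every closed convex member of $\mathcal U$. Applying this to the sublevel sets of $T(v^*,v,\cdot)$, we get
$$T(v^*,v,u)\le\lim_{\mathcal U}T(v^*,v,\cdot)\le\lim_{\mathcal U}\Phi(\cdot,v)\le\Phi(u,v).$$
Proposition 3.2 completes the proof. $\square$

**Remark 4.1.** For Hilbert spaces and real-valued bifunctions, Theorem 4.2 contains Theorem 3.1 of [6].

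## 5 A necessary and sufficient condition for the solvability of GHLIP

Until the end of the proof of Theorem 5.1, suppose that $C$ has a divergent path $\sigma$, and fix $p\in C$. We construct a function whose only critical point is $p$ and which increases along an infinite polygon. We then move the critical point along this polygon until it disappears.

Let $\mathcal R$ be the class of locally Lipschitz functions on $C$ that are nondecreasing along every segment starting at $p$. It is closed under sums, positive multiples, maxima, minima, and composition with nondecreasing Lipschitz functions. It contains every Lipschitz convex function that is minimal at $p$.

**Lemma 5.1.** *There is $h_0\in\mathcal R$ with $h_0(p)=0$, $h_0(\sigma(t))\to\infty$ as $t\to\infty$, and*
$$h_0(x)\ge h_0(y)+d(x,y)\quad\text{whenever }y\in[p,x].\tag{5.1}$$

*Proof.* The closures $F_n$ of $\sigma([n,\infty))$ decrease and have empty intersection. Hence the sum $\tau=\sum_{n\ge1}(1-n\operatorname{dist}(\cdot,F_n))^+$ is locally finite, and $\tau\ge n$ on $F_n$. Put
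$$h_0(x)=d(p,x)+\max_{[p,x]}\tau-\tau(p).$$
Since $\tau$ is Lipschitz near each compact segment $[p,x]$, (2.1) shows that $h_0$ is locally Lipschitz. The other properties are clear. $\square$

A polygon with vertices $a_0,a_1,\dots$, consecutive ones being distinct, is an *ascent* for a locally Lipschitz function $h$ if
$$h^\circ(x;a_{k-1})<0\quad\text{for all }x\in(a_{k-1},a_k]\text{ and all }k.$$
A single point counts as an ascent. By Lemma 2.2, $h$ increases strictly along an ascent, and the part of an ascent that begins at any of its points is again an ascent.

A finite polygon is *good* if it is an ascent for $h=h_0+\chi$ for some bounded $\chi\in\mathcal R$ with $\chi\ge0$. For such $h$, (5.1) gives
$$h^\circ(x;p)\le-d(x,p).\tag{5.2}$$
So a good polygon starting at $a$ stays good when we put a segment $[z,a]$ with $z\in[p,a]$ in front of it. The next lemma allows other initial segments.

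**Lemma 5.2.** *Let $P$ be a good polygon, and let $\varphi\ge0$ be Lipschitz and convex with $\varphi(p)=0$. Let $y$ be the last point of $P$ at which $\varphi|_P$ is minimal. Suppose that $\varphi(q)=0$, that $w\in[y,q]$, and that for some $\kappa>0$,*
$$\varphi(x)\ge\kappa\,d(x,q)\quad\text{for all }x\in[w,y].$$
*Then $[w,y]$, followed by the part of $P$ after $y$, is good.*

*Proof.* Let $P$ be an ascent for $h=h_0+\chi$, and let $y,b_1,\dots,b_l$ be the vertices of its part from $y$ onward. By compactness, there is $\eta>0$ such that $\varphi>\varphi(y)+\eta$ on the polygon $b_1,\dots,b_l$. If $l=0$, take $\eta=1$. Put $\chi'=\min\{\varphi,\varphi(y)+\eta\}$, a bounded nonnegative member of $\mathcal R$.

The function $\chi'$ is constant near the polygon $b_1,\dots,b_l$. For $x\in(y,b_1]$, Lemma 2.2 gives $\chi'^\circ(x;y)\le\max\{\varphi(y)-\varphi(x),0\}=0$. So the part of $P$ from $y$ onward is an ascent for $h+M\chi'$, for every $M>0$.

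By convexity, $\varphi\le\varphi(y)$ on $[w,y]$, so $\chi'=\varphi$ near this segment. For $x\in(w,y]$,
$$\chi'^\circ(x;w)=\frac{d(x,w)}{d(x,q)}\,\varphi^\circ(x;q)\le-\frac{d(x,w)}{d(x,q)}\,\varphi(x)\le-\kappa\,d(x,w).$$
Also $h^\circ(x;w)\le L\,d(x,w)$, where $L$ is a Lipschitz constant of $h$ near $[w,y]$. Any $M>L/\kappa$ proves the lemma. $\square$

For $q\in C$, define the *excess*
$$E_q(x)=d(p,x)+d(x,q)-d(p,q).$$
It is nonnegative, convex and Lipschitz, and it vanishes exactly on $[p,q]$.

**Lemma 5.3.** (i) *For all $y,q\in C$, $\operatorname{dist}(y,[p,q])^2\le2\,d(y,q)\,E_q(y)$.*

(ii) *If $z\in[p,q']$, $d(z,q')\ge\varepsilon>0$ and $d(q,q')\le\delta\le\varepsilon/2$, then $E_q(z)\le\delta^2/\varepsilon$.*

*Proof.* (i) Put $a=d(p,y)$, $s=d(y,q)$, $D=d(p,q)$ and $E=a+s-D$. If $s\ge D$, then $a\le E$ and $a\le2s$, so the point $p$ gives the estimate. Otherwise put $t=s/D$. By (2.2) and the inequality $a\le D+s$,
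$$d^2([q,p]_t,y)\le t\big(a^2-(D-s)^2\big)=tE(a+D-s)\le2sE.$$

(ii) Place a Euclidean comparison triangle for $p,q',q$ so that $\bar p=(0,0)$, $\bar q'$ is on the positive first axis, $\bar z=(a,0)$ and $\bar q=(s,\eta)$. Then $|\eta|\le\delta$ and $s-a\ge\varepsilon/2$. The CAT(0) inequality gives
$$E_q(z)\le a+\sqrt{(s-a)^2+\eta^2}-s\le\frac{\eta^2}{2(s-a)}\le\frac{\delta^2}{\varepsilon}.\qquad\square$$

**Lemma 5.4.** *Let $c\ge1$, and suppose that a path in $\{h_0=c\}$ joins $x$ to $x'$. Then there is a good polygon in $\{|h_0-c|<1\}$ that starts on $[p,x]$ and ends at $x'$.*

*Proof.* We may assume $x\ne x'$. Inscribe in the path a polygon $\Pi\subset\{|h_0-c|<\frac14\}$, of length $\ell$. The set $\Sigma=\bigcup_{q\in\Pi}[p,q]$ is compact, and $h_0<c+\frac14$ on it. Choose $L\ge1$ and $r>0$ so that, on the $r$-neighborhood $\Sigma_r$ of $\Sigma$, the function $h_0$ is $L$-Lipschitz and smaller than $c+1$. Put $\varepsilon=1/(4L)$. Since $h_0(p)=0$, we have $d(p,q)>\varepsilon$ for $q\in\Pi$.

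Take points $q_0=x',q_1,\dots,q_n=x$ on $\Pi$ with consecutive distances at most $\delta=\ell/n$. Put $K=2L^2/\varepsilon+L$. Choose $n$ so large that $\delta\le\varepsilon/2$, $\delta^2<r$, $nK\delta^2<\frac12$, and
$$\{E_q\le\delta^2/\varepsilon\}\subset\Sigma_r\quad\text{for all }q\in\Pi.\tag{5.3}$$
The last requirement can be met by Lemma 5.3(i).

We construct good polygons $P_j\subset\Sigma_r$ that start on $[p,q_j]$, end at $x'$, and satisfy
$$h_0\ge c-\tfrac12-jK\delta^2\quad\text{on }P_j.\tag{5.4}$$
Then $P_n$ proves the lemma. Let $P_0$ be the point $x'$. Given $P_{j-1}$, write $q=q_j$ and perform three steps.

**Step 1.** If $P_{j-1}$ starts at distance less than $\varepsilon$ from $q_{j-1}$, prolong it backward along $[p,q_{j-1}]$ until this distance equals $\varepsilon$. It stays good, and $h_0\ge c-\frac12$ on the added segment. In either case, Lemma 5.3(ii) shows that $E_q\le\delta^2/\varepsilon$ at its initial point.

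**Step 2.** Let $y$ be the last point of the polygon at which $E_q$ is minimal, so that $E_q(y)\le\delta^2/\varepsilon$. If $E_q(y)=0$, let $P_j$ be the part from $y$ onward, and stop.

Otherwise choose $w\in[y,q]$ slightly before the first point at which this segment meets $[p,q]$, so that
$$E_q(w)>0,\qquad\operatorname{dist}(w,[p,q])\le\delta^2.$$
By convexity, $E_q\ge E_q(w)$ on $[w,y]$. So Lemma 5.2 applies with $\varphi=E_q$ and $\kappa=E_q(w)/d(y,q)$. It gives a good polygon starting at $w$.

We estimate $h_0$ at a new point $\xi\in[w,y]$. Put $s=d(y,\xi)$. Since $\xi\in[y,q]$,
$$E_\xi(y)=E_q(y)-E_q(\xi)\le\delta^2/\varepsilon.$$
By Lemma 5.3(i), there is $y'\in[p,\xi]$ with $d(y,y')\le\delta\sqrt{2s/\varepsilon}$. The points $y,\xi,y'$ lie in the convex set $\{E_q\le\delta^2/\varepsilon\}$, and hence in $\Sigma_r$ by (5.3). Using (5.1),
$$\begin{aligned}h_0(\xi)&\ge h_0(y')+d(y',\xi)\ge h_0(y)+s-(L+1)\,d(y,y')\\&\ge h_0(y)+s-2L\delta\sqrt{2s/\varepsilon}\ge h_0(y)-2L^2\delta^2/\varepsilon.\end{aligned}$$

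**Step 3.** Apply Lemma 5.2 again, now with $\varphi=\operatorname{dist}(\cdot,[p,q])$. Let $\tilde y$ be its last minimum point on the current polygon, and let $\tilde w$ be the projection of $\tilde y$ onto $[p,q]$. On $[\tilde w,\tilde y]$ we have $\varphi=d(\cdot,\tilde w)$. So the lemma applies with $\kappa=1$ and with $\tilde w$ in the roles of both $w$ and $q$.

Let $P_j$ be the resulting polygon. The added segment has length at most $\delta^2$ and meets $\Sigma$. It therefore lies in $\Sigma_r$, and it lowers the bound for $h_0$ by at most $L\delta^2$. This proves (5.4). $\square$

**Proposition 5.1.** *There are a locally Lipschitz function $h\ge0$ satisfying (5.2) and an infinite ascent $a_0=p,a_1,a_2,\dots$ for $h$, along which $h\to\infty$. This polygon is a closed subset of $C$ homeomorphic to $[0,\infty)$.*

*Proof.* Put $c_n=5n$. If $h_0(x)\ge c_n$, let $\pi_n(x)$ be the point of $[p,x]$ where $h_0=c_n$. It is unique by (5.1), and hence depends continuously on $x$. Choose $t_1<t_2<\cdots$ with $h_0\circ\sigma\ge c_n$ on $[t_n,\infty)$.

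Apply Lemma 5.4 to the path $\pi_n\circ\sigma$ on $[t_n,t_{n+1}]$. We obtain a polygon $Q_n\subset\{|h_0-c_n|<1\}$ from a point $z_n\in[p,\sigma(t_n)]$ to a point $x_n\in[p,\sigma(t_{n+1})]$. It is an ascent for $h_0+\chi_n$, where $\chi_n\in\mathcal R$ and $0\le\chi_n\le M_n$ for some constant $M_n$.

Let $\theta(s)=\min\{s^+,1\}$, and put
$$\tilde\chi_n=\max\Big\{\min\{\chi_n,\ M_n\theta(h_0-c_n+2)\},\ M_n\theta(h_0-c_n-1)\Big\}\in\mathcal R.$$
This function equals $0$ where $h_0\le c_n-2$, equals $\chi_n$ where $|h_0-c_n|\le1$, and equals $M_n$ where $h_0\ge c_n+2$. So the sum $h=h_0+\sum_n\tilde\chi_n$ is locally finite and satisfies (5.2). Near $Q_n$ it differs from $h_0+\chi_n$ by a constant, so $Q_n$ is an ascent for $h$.

Both $x_n$ and $z_{n+1}$ lie on $[p,\sigma(t_{n+1})]$, and $h_0(x_n)<h_0(z_{n+1})$. Hence $x_n\in[p,z_{n+1}]$. By (5.2), the concatenation
$$[p,z_1],\ Q_1,\ [x_1,z_2],\ Q_2,\ \dots$$
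is an ascent for $h$. Along it, the continuous function $h$ increases strictly to $\infty$. This also gives the last assertion. $\square$

**Theorem 5.1.** *If $C$ has a divergent path, then there is a bounded locally Lipschitz function on $C$ without critical points.*

*Proof.* Take $h$ and $(a_k)$ from Proposition 5.1. Put $S_k=[a_{k-1},a_k]$, $m_0=-1$ and $m_k=\frac12(h(a_{k-1})+h(a_k))$ for $k\ge1$. Then $m_k\uparrow\infty$ and $S_k\subset\{m_{k-1}<h<m_{k+1}\}$. We construct locally Lipschitz functions $J_k$ such that

(a) $J_k$ has no critical point other than $a_k$;

(b) the set $O_k=\{a_k\}\cup\{x:J_k^\circ(x;a_k)<0\}$ is open and contains $S_{k+1}$;

(c) $J_k=h$ on $\{h\ge m_{k+1}\}$, and $J_k=J_{k-1}$ on $\{h\le m_{k-1}\}$ if $k\ge1$.

By (5.2), we may take $J_0=h$. Given $J_{k-1}$, choose $r>0$ so small that $J_{k-1}$ is bounded on
$$Z=\{\operatorname{dist}(\cdot,S_k)\le r\}$$
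and $Z\subset O_{k-1}\cap\{m_{k-1}<h<m_{k+1}\}$. Consider the convex function
$$g=\alpha+d(\cdot,a_k)+M\operatorname{dist}(\cdot,S_k),$$
whose only minimizer is $a_k$. Choose first $\alpha\in\mathbb R$ and then $M>0$ so that
$$g(a_{k-1})<\inf_ZJ_{k-1},\qquad\alpha+Mr/2>\sup_ZJ_{k-1}.\tag{5.5}$$
Define $J_k=\min\{J_{k-1},g\}$ on $Z$ and $J_k=J_{k-1}$ elsewhere. By (5.5), $J_k=J_{k-1}$ wherever $\operatorname{dist}(\cdot,S_k)\ge r/2$. So $J_k$ is locally Lipschitz and satisfies (c). To check (a) at a point $x$, we distinguish three cases.

*Case 1:* $x\in Z$ and $g(x)<J_{k-1}(x)$. By (5.5), this case includes $a_{k-1}$ and $a_k$. Near $x$ we have $J_k=g$, so $J_k^\circ(x;a_k)\le g(a_k)-g(x)<0$ unless $x=a_k$.

*Case 2:* $x\in Z$ and $g(x)=J_{k-1}(x)$. Then $x\in O_{k-1}\setminus\{a_{k-1}\}$, so $J_{k-1}^\circ(x;a_{k-1})<0$. By (5.5), also $g^\circ(x;a_{k-1})\le g(a_{k-1})-g(x)<0$. Since $x$ is interior to $Z$, Lemma 2.2(iii) gives $J_k^\circ(x;a_{k-1})<0$.

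*Case 3:* $x\notin Z$ or $g(x)>J_{k-1}(x)$. Then $x\ne a_{k-1}$ and $J_k=J_{k-1}$ near $x$. So $x$ is not critical, by the induction hypothesis.

It remains to check (b). Case 1 shows that $a_k$ is interior to $O_k$, so $O_k$ is open by Lemma 2.2(i). Let $x\in(a_k,a_{k+1}]$. Since $h(x)>m_k$, we have $J_{k-1}=h$ near $x$. Thus $J_k$ agrees near $x$ with $h$ or with $\min\{h,g\}$. Both $h^\circ(x;a_k)$ and $g^\circ(x;a_k)$ are negative, so $x\in O_k$. This completes the induction.

By (c), the sequence $(J_k)$ is eventually constant on a neighborhood of each point. Its limit $J$ is therefore locally Lipschitz. Each point differs from $a_k$ for large $k$, so by (a) it is not critical for $J$. Finally, $\arctan J$ is bounded and has no critical point, because $(\arctan J)^\circ(u;v)=J^\circ(u;v)/(1+J(u)^2)$. $\square$

**Theorem 5.2.** *For a nonempty closed convex subset $C$ of a Hadamard space, the following are equivalent:*

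(i) *GHLIP has a solution for all admissible data on $C$;*

(ii) *every bounded locally Lipschitz function on $C$ has a critical point, in the sense of (1.1);*

(iii) *every continuous map $f:C\to C$ has a fixed point;*

(iv) *$C$ has no closed subset homeomorphic to $[0,\infty)$;*

(v) *$C$ is rayless.*

*Proof.* Theorem 3.1 gives (v)$\Rightarrow$(i). Taking $T=0$ and $\mu=0$ gives (i)$\Rightarrow$(ii), and Theorem 5.1 gives (ii)$\Rightarrow$(v).

For (i)$\Rightarrow$(iii), take $T=0$, $J=0$ and $\mu(u,v)=d(v,f(u))-d(u,f(u))$. These data are admissible, and the test point $v=f(u)$ shows that a solution is a fixed point.

The implication (iii)$\Rightarrow$(iv) is Klee's argument [12]. Suppose that $\sigma$ is a homeomorphism from $[0,\infty)$ onto a closed subset of $C$. By Tietze's theorem, $\sigma^{-1}$ extends to a continuous function $\tau:C\to[0,\infty)$. Then $u\mapsto\sigma(\tau(u)+1)$ has no fixed point.

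Finally, Proposition 5.1 gives (iv)$\Rightarrow$(v). $\square$

**Remark 5.1.** If $C$ is locally compact, or lies in a Hilbert space [12], these conditions amount to compactness. In a complete $\mathbb R$-tree, a closed copy of $[0,\infty)$ is a geodesic ray, so they amount to the absence of geodesic rays. By Example 2.2, every admissible GHLIP is solvable on the unbounded, infinite-dimensional union of cubes. On the bounded two-dimensional space $S\times S$, even a problem with $T=0$ and $\mu=0$ can fail to have a solution.

## 6 Conclusions

For admissible data, and with the Clarke derivative taken inside $C$, hemivariational inequalities on a closed convex subset $C$ of a Hadamard space are always solvable exactly when $C$ is rayless. In particular, if every bounded locally Lipschitz function on $C$ has a critical point, then all admissible problems with nonpotential terms are solvable too. Theorems 4.1 and 4.2 give existence on other sets under additional assumptions. The following questions are not settled here.

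(i) Can the function in Theorem 5.1 always be chosen globally Lipschitz?

(ii) Does the equivalence of (ii) and (iv) in Theorem 5.2 hold in complete spaces that satisfy only (2.1)? Our proof of Lemma 5.3 uses the CAT(0) inequality.
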